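# Linear and Kolmogorov widths of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel showed that multilinear interpolation at $n$ points recovers bounded convex functions on $[0,1]^d$ with $L_p$ error $O(n^{-(1+1/p)/d})$, $1\le p<\infty$. For $p=1$ and $p=2$, no linear space of dimension $n$ gives a better order. We study how far this rate can be improved in between, both with and without a Lipschitz constraint. Linear methods based on point values cannot improve it. Linear methods based on arbitrary measurements have error at least $cn^{-(1+1/p)/(d-1+1/p)}$, and we construct operators that attain this bound when $d(2/p-1)\ge400$. This gives the exact order of the linear widths for each $1<p<2$ in all sufficiently large dimensions. The same formula is false for $2-1/d<p\le2$. Finally, there is an absolute constant $p_0>1$ such that the Kolmogorov widths have order $n^{-2/d}$ for $d\ge3$ and $1\le p\le p_0$.

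## 1. Introduction

### 1.1 Three notions of linear approximation

Let $\Omega=[0,1]^d$, and let $\mathcal K$ be a class of bounded Borel functions on $\Omega$. An approximation method for $\mathcal K$ can be linear in three senses. If we only require the approximants to lie in a fixed linear space, the optimal error is the *Kolmogorov width*
$$d_n(\mathcal K)_{L_p}:=\inf_{\dim X\le n}\ \sup_{f\in\mathcal K}\ \inf_{g\in X}\|f-g\|_{L_p}.$$
If the approximant must also depend linearly on $f$, we obtain the *linear width*
$$a_n(\mathcal K)_{L_p}:=\inf_{\operatorname{rank}P\le n}\ \sup_{f\in\mathcal K}\|f-Pf\|_{L_p}.$$
Here $P$ ranges over linear maps into $L_p$ that are continuous for the uniform norm, so point evaluations are allowed. The operators we construct are also bounded on $L_p$.

If, in addition, $Pf$ may depend only on the values of $f$ at $n$ fixed sites, we obtain the *linear sampling number* $\rho_n^\ell(\mathcal K)_{L_p}$. Thus
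$$d_n(\mathcal K)_{L_p}\le a_n(\mathcal K)_{L_p}\le\rho_n^\ell(\mathcal K)_{L_p}.\tag{1.1}$$

### 1.2 Classes of convex functions

Let $\mathcal B$ be the class of convex functions on $\Omega$ with $|f|\le1$, and let $\mathcal L\subset\mathcal B$ consist of those that are $1$-Lipschitz. Throughout, $\mathcal K$ denotes either class, $1\le p<\infty$, and
$$r:=1+\frac1p,\qquad \gamma:=1-\frac1p=2-r.$$

Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel [3, §§2–3] proved that
$$\rho_n^\ell(\mathcal K)_{L_p}\lesssim n^{-r/d}.\tag{1.2}$$
They also showed that nonlinear recovery from point values attains $n^{-2/d}$, up to logarithms, when $p\le d$.

All three quantities in (1.1) have order $n^{-r/d}$ at $p=1$, by Konovalov and Maiorov [7]. The same is true at $p=2$, as deduced in [3] from work of Siegel and Xu [12]. For $d=1$ and $\mathcal K=\mathcal B$, it is true for all $1\le p\le2$, by Konovalov [6]; see [3, §7]. These facts suggest that $n^{-r/d}$ should be the common order on the whole interval $1\le p\le2$. We show that it is not.

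### 1.3 Outline of the paper

We prove the following exact orders, which contain no logarithmic factors:
$$\rho_n^\ell(\mathcal K)_{L_p}\asymp n^{-r/d},\qquad d\ge1,\quad1\le p<\infty,\tag{1.3}$$
$$a_n(\mathcal K)_{L_p}\asymp n^{-r/(d-1+1/p)},\qquad d\,(2/p-1)\ge400,\tag{1.4}$$
$$d_n(\mathcal K)_{L_p}\asymp n^{-2/d},\qquad d\ge3,\quad1\le p\le p_0.\tag{1.5}$$
Here $p_0>1$ is an absolute constant. The main results are (1.4) and (1.5). Statement (1.3), which answers a question in [3, §7], is a by-product of the lower bound in (1.4).

The lower bounds are proved in §2. An operator that is accurate on hinge functions has diagonal close to one on a grid of $N$ cells. If its rank is $N/K$, it must then amplify some small smooth perturbation by a factor of order $K$. This gives the lower bound in (1.4) for every $d$ and $p$. We also show that (1.4) fails for $2-1/d<p\le2$. Hence, as $p\to2$, the restriction on $d$ in (1.4) is necessary up to the value of the constant.

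In §3 we show that a convex function is locally close to a ridge function, with errors controlled in mean square. In §4 we construct operators of rank $N/K$ and norm exactly $K$ that change ridge functions very little in $L_p$. This gives (1.4) for $\mathcal L$. We prove (1.5) for $\mathcal L$ in §5 and pass to $\mathcal B$ in §6. The remaining cases are discussed in §7.

The upper bounds are related to matrix non-rigidity [1, 4]. Building on [1], Malykhin [8] showed that the first $N$ Walsh functions can be approximated in $L_p$, $p<2$, by spaces of dimension $N^{1-\delta}$. Non-rigidity of the trigonometric system in $L_p$ was proved by Sinai [13], and Malykhin [9] obtains a power saving in the dimension. Lemma 5.2 below is a result of this kind, and we do not claim it as new. For (1.4), a saving in dimension is not enough, because the norm of the approximating operator must also be optimal.

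Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $p$. We write $\operatorname{avg}$ for a mean value.

## 2. Lower bounds for linear methods

**Theorem 2.1.** *Let $d\ge1$, $1\le p<\infty$ and $\mathcal K\in\{\mathcal L,\mathcal B\}$. For $n\ge1$, the following hold.*

*(i) $\rho_n^\ell(\mathcal K)_{L_p}\asymp n^{-r/d}$.*

*(ii) $a_n(\mathcal K)_{L_p}\gtrsim n^{-r/(d-\gamma)}$.*

*(iii) If $p\le2$, then $a_n(\mathcal K)_{L_p}\gtrsim n^{-r/(d-\theta)}$, where $\theta:=(d-1)(2/p-1)$.*

We have $\theta<\gamma$ exactly when $p>2-1/d$. Thus (iii) rules out (1.4) for $2-1/d<p\le2$.

By (1.2) and the inclusion $\mathcal L\subset\mathcal B$, only the lower bounds for $\mathcal L$ need proof.

### 2.1 A matrix with large diagonal

Let $P$ have rank at most $n$ and error at most $\varepsilon$ on $\mathcal L$, where $\varepsilon>0$. Put $T:=I-P$.

We may assume that $T$ vanishes on affine functions. Indeed, let $I_0$ be affine interpolation at $0,e_1,\dots,e_d$, and replace $T$ by $T(I-I_0)$. This adds at most $d+1$ to the rank, or to the number of sites. Since $I_0\mathcal L\subset(d+1)\mathcal L$, it multiplies the error by at most $d+2$.

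We use the Radon representation by hinge functions, familiar from neural network theory [10]. Set
$$\eta_\zeta(x):=(\omega\cdot x-s)_+,\qquad\zeta=(\omega,s)\in Z:=S^{d-1}\times[-\sqrt d,\sqrt d].$$
Then $\eta_\zeta\in2\sqrt d\,\mathcal L$. For real $\varphi\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives
$$\varphi(x)=\int_{S^{d-1}}g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(s):=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat\varphi(\tau\omega)|\tau|^{d-1}e^{i\tau s}\,d\tau.$$
Put $\mathcal D\varphi(\omega,s):=g_\omega''(s)$. Taylor's formula for $g_\omega$ and the continuity of $T$ give
$$T\varphi=\int_Z\mathcal D\varphi(\zeta)\,T\eta_\zeta\,d\zeta.\tag{2.1}$$

Fix $\phi\in C_c^\infty((0,1)^d)$ with integral one. Divide $\Omega$ into $N=h^{-d}$ cells $Q_i=x^i+h\Omega$, and let $\phi_i:=\phi((\cdot-x^i)/h)$. Two integrations by parts give $|\mathcal D\phi(\omega,s)|\lesssim(1+|s|)^{-2}$. Moreover,
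$$\mathcal D\phi_i(\omega,s)=h^{-2}\,\mathcal D\phi\big(\omega,(s-\omega\cdot x^i)/h\big).$$
With $p'$ the conjugate exponent, it follows that
$$\|\mathcal D\phi_i\|_{L_{p'}(Z)}\lesssim h^{-r}.\tag{2.2}$$

Define
$$\ell_i(f):=\operatorname{avg}_{Q_i}Tf,\qquad M_{il}:=\operatorname{avg}_{Q_i}P\phi_l=\delta_{il}-\ell_i(\phi_l).$$
The matrix $M$ has rank at most $n$. By Jensen's inequality,
$$\frac1N\sum_i|\ell_i(\eta_\zeta)|^p\le\|T\eta_\zeta\|_{L_p}^p\lesssim\varepsilon^p.\tag{2.3}$$
By (2.1), (2.2) and Hölder's inequality, $|\ell_i(\phi_i)|^p\lesssim h^{-rp}\int_Z|\ell_i(\eta_\zeta)|^p\,d\zeta$. Averaging over $i$ and using (2.3), we obtain
$$\frac1N\sum_i|1-M_{ii}|\le C_1\varepsilon h^{-r}.$$

If $C_1\varepsilon>1/4$, there is nothing to prove. Otherwise, let $1/h$ be the largest integer for which $C_1\varepsilon h^{-r}\le1/4$, and let $\mathcal I:=\{i:M_{ii}\ge1/2\}$. Then
$$\varepsilon\asymp h^r,\qquad\operatorname{tr}M\ge\tfrac34N,\qquad\#\mathcal I\ge\tfrac12N.\tag{2.4}$$

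### 2.2 Proof of (i), (ii) and (iii) in Theorem 2.1

**Proof of (i).** Suppose that $P$ uses $n$ point values. The $\phi_i$ have disjoint supports, so $P\phi_i=0$ for all but $n$ indices. By (2.4), $N\le2n$, and therefore $\varepsilon\gtrsim n^{-r/d}$.

**Proof of (ii).** If $|c_l|\le1$, the function $h^2\sum_lc_l\phi_l$ has bounded derivatives up to order two. Adding $C|x|^2$ makes it convex, so it is a difference of two elements of $C'\mathcal L$. Hence $\|T\sum_lc_l\phi_l\|_{L_1}\lesssim\varepsilon h^{-2}$, and
$$\Gamma:=\max_{|c_l|\le1}\sum_{i\in\mathcal I}\Big|\sum_{l\in\mathcal I}M_{il}c_l\Big|\lesssim N(1+\varepsilon h^{-2})\lesssim Nh^{-\gamma}.$$
Grothendieck's theorem, in its factorization form [11, §2], provides an absolute constant $K_G$ and probability vectors $\alpha,\beta$ on $\mathcal I$ such that, for all real $x,y$,
$$\Big|\sum_{i,l\in\mathcal I}M_{il}x_iy_l\Big|\le K_G\Gamma\Big(\sum_i\alpha_ix_i^2\Big)^{1/2}\Big(\sum_l\beta_ly_l^2\Big)^{1/2}.$$
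All weights are positive, because $M_{ii}\ne0$ on $\mathcal I$. The matrix $(M_{il}/\sqrt{\alpha_i\beta_l})_{i,l\in\mathcal I}$ has rank at most $n$ and spectral norm at most $K_G\Gamma$. Estimating its trace, and using $\sum_i\sqrt{\alpha_i\beta_i}\le1$, we find
$$nK_G\Gamma\ge\frac12\sum_{i\in\mathcal I}(\alpha_i\beta_i)^{-1/2}\ge\frac12(\#\mathcal I)^2\ge\frac{N^2}8.$$
Thus $h^{-(d-\gamma)}\lesssim n$, and (ii) follows from (2.4).

**Proof of (iii).** Let $\varphi=\sum_lc_l\phi_l$ with $\sum_lc_l^2=1$. Plancherel's theorem and the disjointness of the supports give
$$\|\mathcal D\varphi\|_{L_2(Z)}^2\lesssim\int|\xi|^{d+3}|\hat\varphi(\xi)|^2d\xi\lesssim\|\varphi\|_{L_2}\|\varphi\|_{H^{d+3}}\lesssim h^{-3}.$$
By (2.1) and duality, $\sum_l\ell_i(\phi_l)^2\lesssim h^{-3}\int_Z\ell_i(\eta_\zeta)^2\,d\zeta$. We sum over $i$ and use (2.3) together with $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$. For the Hilbert–Schmidt norm this gives
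$$\|I-M\|_{HS}^2\lesssim h^{-3}N^{2/p}\varepsilon^2\asymp Nh^{-\theta}.$$
Since $\theta\ge0$, we obtain
$$N^2\lesssim(\operatorname{tr}M)^2\le n\|M\|_{HS}^2\lesssim nNh^{-\theta}.$$
Thus $h^{-(d-\theta)}\lesssim n$, which proves (iii). ∎

## 3. Local structure of convex functions

In §§3–5 we assume $d\ge3$ and $1\le p\le2$. We fix a power of two $b\ge4$, which will be an absolute constant in each application.

Every $f\in\mathcal L$ has the convex $1$-Lipschitz extension $\inf_{y\in\Omega}(f(y)+|x-y|)$, and its mollifications converge uniformly. Our operators and spaces will not depend on $f$. We may therefore assume that $f$ is smooth, convex and $1$-Lipschitz on $\mathbb R^d$.

### 3.1 Reduction to arrays

We use piecewise affine multiwavelets, as in [2]. Let $E_j$ be the $L_2$ projection onto the functions that are affine on each cell of the uniform partition of $\Omega$ of mesh $b^{-j}$. Let $(\psi_\nu)$ be an orthonormal basis of the range of $E_1-E_0$, extended by zero outside $\Omega$. These finitely many functions are bounded and orthogonal to affine functions.

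With $\lambda=b^j$ and $G_j=\{0,\dots,\lambda-1\}^d$, set
$$u_{j,\nu}(k):=\lambda^2\int_\Omega f\Big(\frac{k+y}\lambda\Big)\psi_\nu(y)\,dy,\qquad k\in G_j.$$
Then
$$f=E_0f+\sum_{j\ge0}b^{-2j}\sum_\nu\sum_{k\in G_j}u_{j,\nu}(k)\,\psi_\nu(b^j\cdot-k).\tag{3.1}$$

Norms $\|\cdot\|_p$ and inner products of arrays refer to the uniform probability measure. Replacing $u_{j,\nu}$ by the real part of an array $\tilde u$ changes (3.1) by at most $b^{-2j}\|u_{j,\nu}-\tilde u\|_p$ in $L_p$. Taking real parts at most doubles ranks and dimensions. We may thus approximate each array separately, over $\mathbb C$, always retaining $E_0f$.

Fix $j$ and $\nu$, and write $u,\psi,G$ for $u_{j,\nu},\psi_\nu,G_j$. For $0\le m\le j$, partition $G$ into cubes of side $b^m$, called *$m$-windows*. If $m<j$, then $Q^+$ denotes the $(m+1)$-window containing the $m$-window $Q$.

Let $\|z\|_{W(Q)}$ be the infimum of the total variations of the complex measures $\mu$ on $\mathbb R^d$ such that
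$$z(k)=\int e^{i\xi\cdot k}\,d\mu(\xi),\qquad k\in Q.$$
This norm dominates $\max_Q|z|$. Averaging over all $m$-windows, we put
$$\|z\|_{m,q}:=\big(\operatorname{avg}_Q\|z\|_{W(Q)}^q\big)^{1/q}.$$

**Proposition 3.1.** *There are numbers $A_Q\ge0$, indexed by the windows, and arrays $w_0,\dots,w_j$ with the following properties. Here $Q$ ranges over the $m$-windows, $v_m:=u-w_m$ and $z_m:=w_m-w_{m+1}$.*

*(a) $\operatorname{avg}_QA_Q\lesssim1$ and $A_Q\lesssim b^{j-m}$. If $m<j$, then $A_Q\lesssim A_{Q^+}$.*

*(b) $\|w_m\|_{W(Q)}\lesssim b^mA_Q$.*

*(c) $\|v_0\|_2\lesssim1$, and $\|z_m\|_{m,2}\lesssim b^{3m}$ for $m<j$.*

The point of (c) is that its bounds do not depend on $\lambda$. From (a)–(c) and the identity $v_m=v_0+\sum_{i<m}z_i$, we obtain
$$\|w_m\|_{m,p}\lesssim b^m\lambda^\gamma,\qquad\|u\|_p\lesssim\lambda^\gamma,\qquad\|v_m\|_2\lesssim b^{3m}.\tag{3.2}$$

### 3.2 Proof of Proposition 3.1

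Put $F(x):=\lambda^2f(x/\lambda)$, so that $|\nabla F|\le\lambda$. Write $[g](k):=\int_\Omega g(k+y)\psi(y)\,dy$, so that $u=[F]$.

Let $Q$ be an $m$-window, let $R=b^m$, and let $x_Q$ be the center of the solid cube $Q+\Omega$. Let $M_Q$ be the mean of $D^2F$ over the ball $B(x_Q,dR)$, with eigenvalues $\mu_1\ge\dots\ge\mu_d\ge0$. Define
$$A_Q:=\sum_i\mu_i,\qquad\sigma_Q:=\Big(\sum_{i<l}\mu_i\mu_l\Big)^{1/2}.$$

**Step 1: the averaged Hessians.** Let $F_R(x)$ be the mean of $F$ over $B(x,2dR)$. This function is convex and $\lambda$-Lipschitz, and $D^2F_R\ge2^{-d}M_Q$ on $Q+\Omega$.

A diagonal entry of $D^2F_R$ has integral at most $2\lambda$ along each line in the corresponding coordinate direction. A principal $2\times2$ minor has integral at most $\pi\lambda^2$ over each plane in the corresponding directions. Indeed, on such a plane the planar gradient is injective where the minor is positive, and its values lie in a disc of radius $\lambda$. This is a planar counterpart of the volume argument for subgradients in [3, §4].

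The trace and the sum of the principal $2\times2$ minors are monotone on positive semidefinite matrices. Integrating over $[0,\lambda]^d$ therefore gives
$$\operatorname{avg}_QA_Q\lesssim1,\qquad\operatorname{avg}_Q\sigma_Q^2\lesssim1.\tag{3.3}$$
The divergence theorem gives $A_Q\lesssim\lambda/R$. The inclusion $B(x_Q,dR)\subset B(x_{Q^+},dbR)$ gives $A_Q\le b^dA_{Q^+}$. This proves (a).

**Step 2: ridge approximation.** Take orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ centered at $x_Q$, along eigenvectors of $M_Q$, with $t$ corresponding to $\mu_1$. Let $\tilde Q$ be the cube $[-\sqrt dR,\sqrt dR]^d$ in these coordinates. Then
$$Q+\Omega\subset B_Q:=B(x_Q,\sqrt dR)\subset\tilde Q\subset B(x_Q,dR).$$
Convexity gives $|\partial_{il}F|\le(\partial_{ii}F\,\partial_{ll}F)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\operatorname{avg}_{\tilde Q}|\partial_{il}F|\lesssim\sqrt{\mu_i\mu_l}\le\sigma_Q,\qquad(i,l)\ne(1,1).$$
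Let $\varphi_Q(t)$ be the mean of $F(t,\cdot)$ over the slice of $\tilde Q$ at height $t$, and set
$$g_Q(t,y):=\varphi_Q(t)+y\cdot\operatorname{avg}_{\tilde Q}\nabla_yF.$$
The function $\nabla_y(F-g_Q)$ has mean zero on $\tilde Q$. The functions $F-g_Q$ and $\partial_t(F-g_Q)$ have mean zero on every slice. Poincaré's inequality, first on $\tilde Q$ and then on the slices, yields
$$\operatorname{avg}_{\tilde Q}\big(|F-g_Q|+R\,|\nabla(F-g_Q)|\big)\lesssim R^2\sigma_Q.\tag{3.4}$$
Define $w_m:=[g_Q]$ on $Q$. For $m=0$, (3.4) gives $|v_0|\lesssim\sigma_Q$ on $Q$, so $\|v_0\|_2\lesssim1$ by (3.3).

**Step 3: proof of (b).** Up to an affine function, $g_Q$ equals $\int\varphi_Q''(s)(t-s)_+\,ds$, where $\varphi_Q''\ge0$ and $\int\varphi_Q''\lesssim RA_Q$. For a unit vector $\omega$,
$$[(\omega\cdot x-s)_+](k)=\chi(\omega\cdot k-s),\qquad\chi(t):=\int_\Omega(t+\omega\cdot y)_+\psi(y)\,dy.$$
The function $\chi$ is $1$-Lipschitz. It vanishes for $|t|\ge\sqrt d$, since $\psi$ is orthogonal to affine functions. Hence $\|\hat\chi\|_{L_1}\lesssim\|\chi\|_{H^1}\lesssim1$. The array of each hinge therefore has $W(Q)$ norm $\lesssim1$, and (b) follows.

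**Step 4: the differences $z_m$.** Let $\pi$ be the orthogonal projection onto a two-dimensional subspace containing the ridge directions of $g_Q$ and $g_{Q^+}$. On $B_Q\subset B_{Q^+}$ we can write
$$(g_Q-g_{Q^+})(x)=U\big(\pi(x-x_Q)\big)+L\big((I-\pi)(x-x_Q)\big),$$
where $L$ is linear and $U$ is a function of two variables.

Reflection in the plane $x_Q+\operatorname{ran}\pi$ preserves $B_Q$ and the first term, and changes the sign of the second. By (3.4) for $Q$ and $Q^+$, the mean over $B_Q$ of $(|U|+R|\nabla U|)(\pi(x-x_Q))$ is therefore $\lesssim R^2(\sigma_Q+\sigma_{Q^+})$.

Let $\Delta\subset\operatorname{ran}\pi$ be the centered disc of radius $\sqrt dR/2$. It contains $\pi(Q+\Omega-x_Q)$, and the fibers of $B_Q$ above it have measure $\asymp R^{d-2}$. The planar Sobolev inequality gives
$$\|U\|_{L_2(\Delta)}\lesssim R^{-1}\|U\|_{L_1(\Delta)}+\|\nabla U\|_{L_1(\Delta)}\lesssim R^3(\sigma_Q+\sigma_{Q^+}).$$

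Let $\psi_\pi$ be the integral of $\psi$ along the fibers of $\pi$, so that $\|\psi_\pi\|_{L_2}\lesssim1$. For $k\in Q$,
$$z_m(k)=\int(U1_\Delta)\big(\pi(k-x_Q)+s\big)\,\psi_\pi(s)\,ds.$$
By Plancherel's theorem, the Fourier transform of this correlation has $L_1$ norm $\lesssim\|U\|_{L_2(\Delta)}$. Hence $\|z_m\|_{W(Q)}\lesssim R^3(\sigma_Q+\sigma_{Q^+})$, and (3.3) completes the proof of (c). ∎

## 4. Sharp upper bounds for the linear widths of $\mathcal L$

**Theorem 4.1.** *If $1\le p<2$ and $d(2/p-1)\ge400$, then*
$$a_n(\mathcal L)_{L_p}\asymp n^{-r/(d-\gamma)},\qquad n\ge1.$$

The lower bound is Theorem 2.1(ii). The upper bound uses the following operators.

### 4.1 Involutions that concentrate exponentials

Let $\mathcal F$ be the unitary Fourier matrix of size $b/2$, and set
$$H:=\begin{pmatrix}0&\mathcal F^*\\\mathcal F&0\end{pmatrix},\qquad\kappa=\kappa(b):=\frac{3+\ln(b/4)}{\sqrt{b/2}}.$$
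Then $H^*=H$, $H^2=I$ and $\operatorname{tr}H=0$.

Expanding the coordinates of $k\in G$ in base $b$ identifies $\mathbb C^G$ with $(\mathbb C^b)^{\otimes dj}$. We order the $dj$ digits by increasing significance, so that the first $dm$ give the position within an $m$-window. We regard $\mathbb F_2^{dm}$ as a subgroup of $\mathbb F_2^{dj}$ by appending zeros.

For $g\in\mathbb F_2^{dj}$, let $H^g:=\bigotimes_iH^{g_i}$, and let $|g|$ be the number of nonzero entries of $g$. The map $g\mapsto H^g$ is a unitary representation, and $\operatorname{tr}H^g=0$ for $g\ne0$. If $g\in\mathbb F_2^{dm}$, then $H^g$ acts separately on each $m$-window.

**Lemma 4.2.** *If $g\in\mathbb F_2^{dm}$, $Q$ is an $m$-window and $1\le q\le2$, then every array $z$ satisfies*
$$\big(\operatorname{avg}_{k\in Q}|H^gz(k)|^q\big)^{1/q}\le\kappa^{(2/q-1)|g|}\,\|z\|_{W(Q)}.$$

*Proof.* Put $a=b/2$. Applied to $(e^{2\pi itx})_{0\le x<a}$, the matrices $\mathcal F$ and $\mathcal F^*$ give entries of modulus at most
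$$\sqrt a\,\min\Big\{1,\frac1{2a\operatorname{dist}(t\pm y/a,\mathbb Z)}\Big\},\qquad0\le y<a.$$
The mean of these bounds is at most $a^{-1/2}\big(2+\sum_{1\le i<a/2}1/i\big)\le\kappa$.

Thus every exponential vector $e\in\mathbb C^b$ satisfies $\|He\|_1\le\kappa$ and $\|He\|_2=1$. By Hölder's inequality, $\|He\|_q\le\kappa^{2/q-1}$.

On $Q$, the array $e^{i\xi\cdot k}$ is a unimodular multiple of a tensor product of $dm$ exponential vectors, and the norms multiply. Integrating in $\xi$ finishes the proof. ∎

### 4.2 Proof of Theorem 4.1

For the rest of §4 we take $b=2^9$, for which $\kappa<1/2$. The following lemma treats a single level.

**Lemma 4.3.** *Assume $d(2/p-1)\ge400$. Let $m_0,s\ge1$ be integers with $m_0+s\le j$. There is a linear operator $P$ on $\mathbb C^G$, independent of $f$, such that*
$$\operatorname{rank}P=b^{jd-7s},\qquad\|u-Pu\|_p\lesssim b^{7s+3m_0}+b^{-3m_0}\lambda^\gamma.$$

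We first deduce the theorem. Fix $J\ge1$, and discard the levels $j\ge J$ in (3.1). By (3.2), the resulting error is $\lesssim\sum_{j\ge J}b^{-2j+\gamma j}\lesssim b^{-rJ}$.

For $j=J-i$ with $1\le i\le J$, put
$$m_0:=i,\qquad s:=\lfloor(\gamma J-6i)/7\rfloor.$$
If $s\le0$, keep the arrays of this level exactly. If $s\ge1$, then $6i+7s\le\gamma J\le J$. Hence $m_0+s\le j$, and we apply Lemma 4.3.

In both cases the rank is at most $b^{(d-\gamma)J-(d-6)i+7}$, and the array error is $\lesssim b^{\gamma J-3i}$. The contribution of this level to the $L_p$ error is therefore
$$\lesssim b^{-2(J-i)}\,b^{\gamma J-3i}=b^{-rJ-i}.$$

Summing over $i$ and $\nu$, we obtain an operator of rank $\lesssim b^{(d-\gamma)J}$ and error $\lesssim b^{-rJ}$. Since $a_n$ is nonincreasing and at most one, the theorem follows for all $n$. ∎

### 4.3 Proof of Lemma 4.3

We sum the operators $H^g$ over a subgroup, as in the projection onto a stabilizer code [5]. The subgroup comes from the greedy argument of Gilbert and Varshamov. We build it one scale at a time, because each $z_m$ must be controlled by operators that act within $m$-windows.

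**Step 1: nested subgroups.** Put $m_1:=m_0+s$, and let $\mathcal C_m:=\{0\}$ for $m\le m_0$. For $m_0<m\le m_1$, obtain $\mathcal C_m\subset\mathbb F_2^{dm}$ from $\mathcal C_{m-1}$ by adjoining $63$ generators in turn. Choose each at Hamming distance greater than $dm/4$ from the subgroup generated so far.

This choice is possible. The current subgroup has at most $2^{63m}$ elements. Since $d\ge400$, Hoeffding's inequality shows that a ball of radius $dm/4$ occupies a fraction at most $e^{-dm/8}<2^{-63m}$ of $\mathbb F_2^{dm}$.

Thus $K_m:=\#\mathcal C_m=b^{7(m-m_0)_+}$, and every $g\in\mathcal C_m\setminus\mathcal C_{m-1}$ has $|g|>dm/4$. The assumption on $d$ and $p$ gives
$$\sum_{g\in\mathcal C_m\setminus\mathcal C_{m-1}}\kappa^{(2/p-1)|g|}\le b^{7m}\,2^{-100m}\le b^{-4m}.\tag{4.1}$$
In particular, $\sum_{g\in\mathcal C_m}\kappa^{|g|}\le2$ for every $m$.

**Step 2: the operator.** Set
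$$P_m:=\sum_{g\in\mathcal C_m}H^g,\qquad\Pi_m:=K_m^{-1}P_m,\qquad P:=P_{m_1}.$$
The operator $\Pi_m$ is the orthogonal projection onto the vectors fixed by $\mathcal C_m$, so the ranges of the $\Pi_m$ decrease with $m$. Also
$$\operatorname{rank}\Pi_m=\operatorname{tr}\Pi_m=b^{jd}/K_m,$$
which gives the stated rank of $P$. Since $P_{m_0}=I$,
$$Pu-u=\sum_{m=m_0+1}^{m_1}(P_m-P_{m-1})w_m+\sum_{m=m_0+1}^{m_1}(P_m-P_{m-1})v_m.\tag{4.2}$$

**Step 3: the ridge terms.** Lemma 4.2, (4.1) and (3.2) give
$$\|(P_m-P_{m-1})w_m\|_p\le b^{-4m}\|w_m\|_{m,p}\lesssim b^{-3m}\lambda^\gamma.$$
The first sum in (4.2) therefore has norm $\lesssim b^{-3m_0}\lambda^\gamma$.

**Step 4: the remainders.** Let $i<m_1$ and $g\in\mathcal C_i$. On each $i$-window, apply Lemma 4.2 with $q=1$ and use $\max_Q|z_i|\le\|z_i\|_{W(Q)}$. This gives $|\langle H^gz_i,z_i\rangle|\le\kappa^{|g|}\|z_i\|_{i,2}^2$. By Proposition 3.1(c),
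$$\|\Pi_iz_i\|_2^2=K_i^{-1}\sum_{g\in\mathcal C_i}\langle H^gz_i,z_i\rangle\le2K_i^{-1}\|z_i\|_{i,2}^2\lesssim K_i^{-1}b^{6i}.$$
Since the ranges decrease,
$$\|\Pi_{m-1}v_m\|_2\le\|v_0\|_2+\sum_{i<m}\|\Pi_iz_i\|_2\lesssim\sum_{i\ge0}b^{3i-\frac72(i-m_0)_+}\lesssim b^{3m_0}.$$
For the same reason, and because $p\le2$,
$$\|(P_m-P_{m-1})v_m\|_p\le2K_m\|\Pi_{m-1}v_m\|_2\lesssim K_mb^{3m_0}.$$
The numbers $K_m$ increase geometrically up to $b^{7s}$, so the second sum in (4.2) has norm $\lesssim b^{7s+3m_0}$. ∎

## 5. Sharp upper bounds for the Kolmogorov widths of $\mathcal L$

**Theorem 5.1.** *There is an absolute constant $p_0>1$ such that, for $d\ge3$ and $1\le p\le p_0$,*
$$d_n(\mathcal L)_{L_p}\asymp n^{-2/d},\qquad n\ge1.$$

The lower bound follows from $d_n(\mathcal L)_{L_1}\asymp n^{-2/d}$, proved in [7]. In the upper bound the approximant may depend nonlinearly on $f$, so we can adapt the window size to the local Hessian.

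Since $\kappa(b)=b^{-1/2+o(1)}$, we can fix a power of two $b$ with $16\,\kappa(b)^{0.88}\le b^{-0.4}$. Define $\delta$ and $p_0$ by
$$\delta:=\frac1{200\ln b},\qquad1-\frac1{p_0}:=\frac\delta{44}.$$
We assume $p\le p_0$ throughout this section, so that $\gamma\le\delta/44<0.01$.

### 5.1 Approximation of exponentials

The next lemma uses polynomial interpolation of the parity function, following Alman and Williams [1].

**Lemma 5.2.** *For $1\le m\le j$, there is an operator $S_m$ on $\mathbb C^G$, acting separately on each $m$-window $Q$, such that for all arrays $z$,*
$$\operatorname{rank}(I-S_m)\le2b^{(j-\delta m)d},\qquad\big(\operatorname{avg}_{k\in Q}|S_mz(k)|^p\big)^{1/p}\le b^{-1.2m}\|z\|_{W(Q)}.$$

*Proof.* Put $D=dm$. Let $t_0,\dots,t_0+l$ be the integers within distance $D/20$ of $D/2$, so that $l\le D/10$. The polynomial
$$q(t):=(-1)^{t_0}\sum_{i=0}^l(-2)^i\binom{t-t_0}i$$
equals $(-1)^t$ at these integers. If there are none, take $q=0$. For integers $0\le t\le D$, we have $|q(t)|\le2^{l+1}4^D\le8^D$. The Walsh expansion on $\{0,1\}^D$ therefore has the form
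$$q(|x|)=\sum_{|g|\le D/10}c_g(-1)^{g\cdot x},\qquad\sum_g|c_g|\le16^D.$$
Let $\mathbf 1=(1,\dots,1)\in\mathbb F_2^D$, and put $S_m:=\sum_gc_gH^{\mathbf 1+g}$.

The space $\mathbb C^G$ splits into $2^D$ joint eigenspaces of equal dimension, indexed by $x\in\{0,1\}^D$, on which $H^g=(-1)^{g\cdot x}$. There $S_m=(-1)^{|x|}q(|x|)$, which equals one when $\big||x|-D/2\big|\le D/20$. By Hoeffding's inequality, the other values of $x$ form a fraction at most $2e^{-D/200}=2b^{-\delta D}$. This proves the rank bound.

Finally, $(2/p-1)|\mathbf 1+g|\ge0.98\cdot0.9D\ge0.88D$ for each term of $S_m$. Lemma 4.2 gives the second bound, because
$$16^D\kappa^{0.88D}\le b^{-0.4D}\le b^{-1.2m}.\qquad∎$$

### 5.2 Proof of Theorem 5.1

For an integer $m_0\ge1$, let $X$ be the sum of the ranges of $I-S_m$ over $m_0\le m\le j$. This space does not depend on $f$. We claim that
$$\dim X\lesssim b^{(j-\delta m_0)d},\qquad\inf_{\tilde u\in X}\|u-\tilde u\|_p\lesssim b^{22\gamma m_0}.\tag{5.1}$$
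The first bound follows from Lemma 5.2. If $m_0>j$, then $X=\{0\}$ and the second follows from (3.2). Assume now that $m_0\le j$.

Among the $m$-windows with $m_0\le m\le j$ and $A_Q>b^{10m}$, select those that are maximal under inclusion. Let $Y_m$ be the union of the selected $m$-windows, and let $Y$ be the part of $G$ covered by no selected window.

By Proposition 3.1(a), the relative measure of $Y_m$ is $\lesssim b^{-10m}$. Each selected $m$-window also satisfies $A_Q\lesssim b^{10m}$. For $m<j$ this follows by comparison with $Q^+$, and for $m=j$ it follows from $A_Q\lesssim1$.

Take $\tilde u:=\sum_m(I-S_m)(w_m1_{Y_m})\in X$. Then
$$u-\tilde u=u1_Y+\sum_mv_m1_{Y_m}+\sum_mS_m(w_m1_{Y_m}).$$
By Hölder's inequality and (3.2),
$$\|v_m1_{Y_m}\|_p\lesssim b^{3m}\,b^{-10m(1/p-1/2)}\le b^{-m}.$$
By Lemma 5.2 and Proposition 3.1(b),
$$\|S_m(w_m1_{Y_m})\|_p\lesssim b^{-1.2m}\,b^{11m}\,b^{-10m/p}=b^{(10\gamma-0.2)m}\le b^{-0.1m}.$$
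Both sums therefore have norm $\lesssim1$.

The set $Y$ is a union of $m_0$-windows with $A_Q\le b^{10m_0}$. Writing $u=v_{m_0}+w_{m_0}$, we get $\|u1_Y\|_2\lesssim b^{11m_0}$. Also $\|u\|_1\lesssim1$, by (3.2) with $p=1$. Hence
$$\|u1_Y\|_p\le\|u\|_1^{1-2\gamma}\,\|u1_Y\|_2^{2\gamma}\lesssim b^{22\gamma m_0},$$
which proves (5.1).

Now fix $J$ and keep all levels $j\le J$ in (3.1). At level $j=J+i$, $i\ge1$, use (5.1) with $m_0=\lceil2i/\delta\rceil$. The dimension used at this level is $\lesssim b^{(J-i)d}$, and it is zero for large $i$. Since $22\gamma m_0\le i+1$, the contribution to the $L_p$ error is $\lesssim b^{-2J-i}$.

Summation gives a space of dimension $\lesssim b^{Jd}$ that approximates $\mathcal L$ with error $\lesssim b^{-2J}$. The theorem follows by monotonicity in $n$. ∎

## 6. Widths of $\mathcal B$

**Theorem 6.1.** *Theorems 4.1 and 5.1 hold with $\mathcal B$ in place of $\mathcal L$, under the same assumptions on $d$ and $p$.*

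*Proof.* The lower bounds follow from $\mathcal L\subset\mathcal B$. For the upper bounds we use the boundary decomposition of [3, §5].

Partition $(0,1)$ into $[1/3,2/3]$, the intervals $\frac13[2^{-l},2^{1-l}]$ for $l\ge1$, and their reflections about $1/2$. Their products are boxes $R_k$, $k\in\mathbb Z^d$, of volume $3^{-d}2^{-|k|_1}$. Let $\Phi_k:\Omega\to R_k$ be the coordinatewise affine bijection.

The distance of each interval from $\{0,1\}$ is at least its length. For $f\in\mathcal B$, convexity therefore bounds the coordinate slopes of $f\circ\Phi_k$ by $2$, so $f\circ\Phi_k\in2\sqrt d\,\mathcal L$.

Suppose that one of the two widths of $\mathcal L$ is $\lesssim(n+1)^{-\beta}$ for all $n\ge0$. On $R_k$, use the corresponding rescaled method with rank or dimension
$$n_k:=\lfloor cn2^{-|k|_1/(2\beta p)}\rfloor,$$
where $c$ is chosen so that $\sum_kn_k\le n$. The $p$-th power of the total error is
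$$\lesssim\sum_k2^{-|k|_1}(n_k+1)^{-\beta p}\lesssim n^{-\beta p}\sum_k2^{-|k|_1/2}\lesssim n^{-\beta p}.$$
The construction preserves linearity, so it applies to both widths. ∎

## 7. Concluding remarks

For $d>400$ and $p>1$ sufficiently close to one, the three quantities in (1.1) have three different exponents,
$$\frac2d\;>\;\frac{1+1/p}{d-1+1/p}\;>\;\frac{1+1/p}d,$$
although their orders agree at $p=1$ and at $p=2$.

The gap between Kolmogorov and linear widths already occurs for every $d\ge3$ and $1<p\le p_0$, by Theorems 2.1(ii), 5.1 and 6.1. Theorem 2.1(ii) also strengthens the advantage of nonlinear recovery found in [3]. For $d\ge3$ and $1<p\le d$, the nonlinear sampling method of that paper beats every linear method by a power of $n$, even if the linear method uses arbitrary measurements.

Several cases with $1<p<2$ and $d\ge2$ remain open. We have not determined the linear widths when $d(2/p-1)<400$, nor the Kolmogorov widths when $d=2$ or $p>p_0$. We have not optimized the constant $400$, and our value of $p_0$ is very close to one. The implicit constants grow rapidly with $d$, so the constructions determine asymptotic orders but are not practical algorithms.

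## References

[1] J. Alman and R. Williams, *Probabilistic rank and matrix rigidity*, Proc. STOC 2017.

[2] B. Alpert, *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM J. Math. Anal. 24 (1993).

[3] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and J. W. Siegel, *Sampling and reconstruction of convex functions*, arXiv:2606.04190.

[4] Z. Dvir and A. Liu, *Fourier and circulant matrices are not rigid*, Theory Comput. 16 (2020).

[5] D. Gottesman, *Stabilizer codes and quantum error correction*, Ph.D. thesis, Caltech, 1997.

[6] V. N. Konovalov, *Kolmogorov and linear widths of classes of $s$-monotone integrable functions*, Ukrainian Math. J. 57 (2005).

[7] V. N. Konovalov and V. E. Maiorov, *Widths of some classes of convex functions and bodies*, Izv. Math. 74 (2010).

[8] Yu. Malykhin, *Matrix and tensor rigidity and $L_p$-approximation*, arXiv:2010.14801.

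[9] Yu. Malykhin, *Low-dimensional approximation of uniformly bounded orthonormal systems*, arXiv:2609.37790.

[10] G. Ongie, R. Willett, D. Soudry and N. Srebro, *A function space view of bounded norm infinite width ReLU nets: the multivariate case*, Proc. ICLR 2020.

[11] G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc. 49 (2012).

[12] J. W. Siegel and J. Xu, *Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks*, Found. Comput. Math. 24 (2024).

[13] A. Sinai, *Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$*, arXiv:2608.12170.
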